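\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[hmargin=2.5cm,vmargin=2.5cm]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{Existence and failure of max-semistable extreme value laws for ARMA processes with bounded innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies maxima of causal ARMA processes whose innovations are bounded and have atoms at the endpoints of their support. If a single real characteristic root is dominant, then the maxima obey a max-semistable law with an explicit extremal index. Under a nondegeneracy condition the same holds for a dominant conjugate pair whose argument is a rational multiple of $\pi$. This extends theorems of Sterk and of Kern and Sterk on first-order processes with a positive coefficient and two-point innovations. If the argument of the dominant pair is an irrational multiple of $\pi$, then linearly normalized maxima have no nondegenerate limit along any sequence of sample sizes with bounded successive ratios. Along a suitable sequence their laws are instead equidistributed over a family parametrized by the circle. For autoregressive processes of order one or two with arbitrary bounded innovations we obtain a necessary and sufficient condition for a max-semistable law of Weibull type. We also give an ARMA(2,1) process which has a max-semistable law but no extremal index.
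\end{abstract}

\section{Introduction}

For a stationary sequence $(X_k)$ write $F$ for the marginal distribution function and put $M_k=\max\{X_0,\dots,X_{k-1}\}$. When the tail of $F$ oscillates, normalized maxima may converge only along subsequences. One then looks for constants $a_n>0$ and $b_n$, and a nondegenerate distribution function $G$, such that
\begin{equation}
\label{eq:limit}
\lim_{n\to\infty}\prob(a_n(M_{k_n}-b_n)\le x)=G(x)
\end{equation}
at the continuity points of $G$, where the sample sizes satisfy
\begin{equation}
\label{eq:growth}
k_n\to\infty \quad\text{and}\quad k_{n+1}/k_n\to c\in[1,\infty).
\end{equation}
The limits arising from independent variables are the \emph{max-semistable} distributions \cite{Grinevich,Megyesi,Pancheva}, and stationary sequences are treated in \cite{Temido}. Up to location and scale, the max-semistable distributions of \emph{Weibull type} are given by
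\begin{equation}
\label{eq:weibull}
G(x)=\exp\{-(-x)^{\alpha}\nu(\log(-x))\}\quad (x<0),\qquad G(x)=1\quad(x\ge0),
\end{equation}
where $\alpha>0$ and $\nu$ is positive, bounded and periodic, possibly constant. We say that $(X_k)$ has \emph{extremal index} $\theta\in(0,1]$ if
\begin{equation}
\label{eq:EI}
\lim_{k\to\infty}\sup_{u\in\mathbb{R}}|\prob(M_k\le u)-F(u)^{\theta k}|=0 .
\end{equation}

Sterk \cite{Sterk} proved a law of the form \eqref{eq:weibull} for the process $X_k=\beta X_{k-1}+\varepsilon_k$ with two-point innovations and $0<\beta\le1/2$, and identified the extremal index as the probability of the smaller value. Kern and Sterk \cite{KernSterk} extended this to $0<\beta<1$ and strengthened it to a merge theorem, which covers all sample sizes. Both papers use an exact functional equation for $F$, together with Chernick's method for first-order processes with uniform marginals \cite{Chernick}; for those processes see also \cite{CHM}. For geometric weights and a general innovation with an atom at the endpoint, the logarithmic order of the marginal tail can be found in \cite{Aurzada}. Davis and Resnick \cite{DavisResnick} obtained Gumbel limits for a class of infinite moving averages with positive coefficients whose innovations are regularly varying at the endpoint.

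In this paper we consider ARMA processes of arbitrary order,
\begin{equation}
\label{eq:ARMA}
X_k=\beta_1X_{k-1}+\dots+\beta_rX_{k-r}+\varepsilon_k+\gamma_1\varepsilon_{k-1}+\dots+\gamma_s\varepsilon_{k-s},
\end{equation}
with real coefficients, $r\ge1$, $s\ge0$ and $\beta_r\neq0$. The following assumptions are in force throughout. The polynomials $1-\sum_i\beta_iz^i$ and $1+\sum_i\gamma_iz^i$ have no common zero. The \emph{characteristic roots}, that is, the zeros of $z^r-\sum_i\beta_iz^{r-i}$, lie in the open unit disc. The innovations $(\varepsilon_k)_{k\in\mathbb{Z}}$ are i.i.d., bounded and not constant. After an affine change of variables their support has minimum $0$ and maximum $1$, and we write
\[
p=\prob(\varepsilon_0=0),\qquad q=\prob(\varepsilon_0=1).
\]
The remaining mass $1-p-q$ may be distributed in any way. The stationary solution is $X_k=\sum_{j\ge0}c_j\varepsilon_{k-j}$ with $c_0=1$, and we set $c_j=0$ for $j<0$.

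Let $\rho$ be the largest modulus of a characteristic root, and let $h$ be the largest multiplicity among the roots of that modulus. The distinct roots $\rho e^{\mathrm{i}\omega_1},\dots,\rho e^{\mathrm{i}\omega_{l_0}}$ of multiplicity $h$ are called \emph{dominant}. Partial fractions give
\begin{equation}
\label{eq:coefficients}
c_j=t_j(w_j+o(1))\quad(j\to\infty),\qquad t_j=(j+1)^{h-1}\rho^j,\qquad w_j=\sum_{l=1}^{l_0}A_le^{\mathrm{i}j\omega_l},
\end{equation}
where all $A_l\neq0$ and the sequence $(w_j)_{j\in\mathbb{Z}}$ is real. Two conditions will be used.
\begin{enumerate}
\item[(A)] We have $q>0$, and also $p>0$ if some $c_j$ is negative.
\item[(P)] All $\omega_l$ are rational multiples of $\pi$, so that $(w_j)$ is periodic. Moreover, for all sufficiently large $j$, $w_j=0$ implies $c_j=0$.
\end{enumerate}
Condition (P) holds whenever there is just one dominant root, which is then real.

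The main result, Theorem~\ref{thm:main}, states that (A) and (P) imply a law of the form \eqref{eq:weibull} and a merge theorem. For one dominant root, or one dominant conjugate pair, it also gives the extremal index. For other configurations of roots the extremal index need not exist (Proposition~\ref{prop:example}).

The arithmetic condition cannot be dropped. Under (A), a nondegenerate limit along sample sizes with bounded ratios forces $(\sgn w_j)$ to be periodic (Theorem~\ref{thm:necessary}). This excludes a dominant pair $\rho e^{\pm\mathrm{i}\omega}$ with $\omega/\pi$ irrational, and Theorem~\ref{thm:irrational} describes what replaces the limit law in that case. For autoregressive processes of order one or two we obtain a necessary and sufficient condition for a law of Weibull type (Corollary~\ref{cor:AR2}).

Outside a Lebesgue null set of parameters $(\beta_1,\dots,\beta_r)$ there is either one dominant root or one dominant pair with $\omega/\pi$ irrational. Thus, under (A), the existence of a limit law is decided for almost all parameters in every order. The exceptional cases in which $(\sgn w_j)$ is periodic but (P) fails are not settled here.

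\section{The marginal distribution}

For $z\in\mathbb{R}$ and $0\le u\le1$ put $D(z,u)=\max\{z,0\}-zu$. This equals $z(1-u)$ for $z\ge0$ and $|z|u$ for $z<0$. With $x^*=\sum_j\max\{c_j,0\}$ we have
\[
Y_k:=x^*-X_k=\sum_{j\ge0}D(c_j,\varepsilon_{k-j}).
\]
Let $H(y)=\prob(Y_0\le y)$. Since $0$ and $1$ lie in the support of $\varepsilon_0$, we have $H(y)>0$ for all $y>0$, so $x^*$ is the right endpoint of $F$. For the same reason,
\[
\kappa:=\sup_x\prob(x\le\varepsilon_0\le x+1/2)<1 .
\]
The letters $C>0$ and $\sigma\in(0,1)$ denote constants which may change from line to line. Equation \eqref{eq:coefficients} gives
\begin{equation}
\label{eq:decay}
|c_j|\le Ct_j\quad\text{and}\quad t_{j+i}\le C\sigma^it_j\qquad(i,j\ge0).
\end{equation}
The first lemma needs neither (A) nor (P). We write $Y_k^{(i)}=\sum_{0\le j<i}D(c_j,\varepsilon_{k-j})$.

\begin{lemma}
\label{lemma:holder}
The function $H$ is H\"older continuous. For all $y\in\mathbb{R}$ and $i\ge1$ we have
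\begin{align}
\prob(Y_0^{(i)}\le y<Y_0)&\le C\sigma^i, \label{eq:truncation}\\
\prob(Y_0\le y,\,Y_i\le y)&\le H(y)\big(H(y)+C\sigma^i\big). \label{eq:pairs}
\end{align}
\end{lemma}

\begin{proof}
The vector $(w_j,\dots,w_{j+l_0-1})$ is the image of $(A_le^{\mathrm{i}j\omega_l})_l$ under a fixed invertible Vandermonde matrix, so its norm is bounded below. For a large integer $K$ and $i\ge1$ let $j_i$ maximize $|w_j|$ over $iK\le j<iK+l_0$. By \eqref{eq:coefficients} and \eqref{eq:decay} we can fix $K$ and $\lambda\in(0,1)$ such that
\[
|c_{j_{i+1}}|\le|c_{j_i}|/5\quad\text{and}\quad|c_{j_i}|\ge\lambda^i\qquad(i\ge1).
\]
Condition on all innovations except the $\varepsilon_{-j_i}$, and suppose that $Y_0$ lies in a prescribed closed interval of length $\lambda^N/4$. For $i\le N$ we have
\[
\lambda^N/4+\sum_{l>i}|c_{j_l}|\le|c_{j_i}|/2 .
\]
Hence $\varepsilon_{-j_i}$ lies in an interval of length $1/2$ determined by $\varepsilon_{-j_1},\dots,\varepsilon_{-j_{i-1}}$. The probability that this happens for all $i\le N$ is at most $\kappa^N$, which proves H\"older continuity.

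Since $0\le Y_0-Y_0^{(i)}\le\sum_{j\ge i}|c_j|$, inequality \eqref{eq:truncation} follows. The variable $Y_i^{(i)}\le Y_i$ is independent of $Y_0$, and so \eqref{eq:truncation} implies \eqref{eq:pairs}.
\end{proof}

We study $H$ near zero by exponential tilting, a tool which was also used for moving averages in \cite{DavisResnick}. In that paper the tilted sums are asymptotically normal. In the present setting they converge without centring, and the limit determines the periodic function in \eqref{eq:weibull}. Define
\[
\chi(z)=\E e^{-D(z,\varepsilon_0)},\qquad
\mu_z(du)=\frac{e^{-D(z,u)}}{\chi(z)}\prob(\varepsilon_0\in du),\qquad
g(z)=\int D(z,u)\,\mu_z(du).
\]
The law $\mu_z$ is continuous in $z$ with respect to total variation. For $a>0$ put
\[
L(a)=\E e^{-aY_0}=\prod_{j\ge0}\chi(ac_j),
\]
and let $\prob_a$ be the probability measure with density $e^{-aY_0}/L(a)$. Under $\prob_a$ the innovations are independent and $\varepsilon_{-j}$ has law $\mu_{ac_j}$. Moreover,
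\begin{equation}
\label{eq:untilt}
H(y/a)/L(a)=\E_a[e^{aY_0};\,aY_0\le y].
\end{equation}

A number $z$ is called \emph{admissible} if $z\ge0$ or $p>0$. Under (A) all $c_j$ are admissible, and $\chi$ is bounded away from zero on the admissible numbers. A family $(z_i)$ is called \emph{$B$-sparse} if each interval $[x,2x)$ with $x>0$ contains $|z_i|$ for at most $B$ indices $i$. This property is invariant under scaling. By \eqref{eq:decay}, the sequences $(t_j)$ and $(1/t_j)$ are $B$-sparse for some $B$.

\begin{lemma}
\label{lemma:sparse}
Assume (A). There is a bounded function $\Delta$ on $[1,\infty)$, with $\Delta(T)\to0$ as $T\to\infty$, such that every $B$-sparse family of admissible numbers satisfies
\[
\sum_{i\,:\,|z_i|\notin(1/T,T)}g(z_i)\le B\Delta(T).
\]
In particular, $\sum_ig(z_i)\le B\Delta(1)$.
\end{lemma}

\begin{proof}
Since $g(z)\le|z|$, the terms with $|z_i|\le1/T$ contribute at most $CB/T$. For admissible $z$ we have $g(z)\le C\E[D(z,\varepsilon_0)e^{-D(z,\varepsilon_0)}]$. For every $u>0$, sparseness gives
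\[
\sum_{|z_i|\ge T}u|z_i|e^{-u|z_i|}\le e^{-Tu/2}\sum_iu|z_i|e^{-u|z_i|/2}\le Be^{-Tu/2}\sum_{m\in\mathbb{Z}}2^{m+1}e^{-2^{m-1}},
\]
and for $u=0$ the left-hand side vanishes. Taking $u=\varepsilon_0$ and $u=1-\varepsilon_0$ yields
\[
\sum_{|z_i|\ge T}g(z_i)\le CB\Big(\E[e^{-T\varepsilon_0/2};\,\varepsilon_0>0]+\E[e^{-T(1-\varepsilon_0)/2};\,\varepsilon_0<1]\Big).
\]
Both expectations tend to zero by dominated convergence.
\end{proof}

Let $v=(v_j)_{j\in\mathbb{Z}}$ satisfy $\sum_jg(v_j)<\infty$, and let $(\eta_j)_{j\in\mathbb{Z}}$ be independent variables with laws $\mu_{v_j}$. We define
\begin{equation}
\label{eq:psi}
W=\sum_{j\in\mathbb{Z}}D(v_j,\eta_j),\qquad\psi_v(y)=\E[e^W;\,W\le y].
\end{equation}
The series has finite mean and thus converges almost surely.

\begin{lemma}
\label{lemma:psi}
Suppose in addition that $v_j\to0$ as $j\to+\infty$, and that $v_j\neq0$ for infinitely many $j>0$. Then $W$ has no atoms. The function $\psi_v$ is continuous, vanishes at $0$, is positive on $(0,\infty)$, and tends to $\prod_j\chi(v_j)^{-1}$ at infinity.
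\end{lemma}

\begin{proof}
By a theorem of L\'evy \cite{Levy}, a convergent series of independent variables has no atoms if the product of the largest point masses of its terms is zero. As $j\to+\infty$ the laws $\mu_{v_j}$ converge in total variation to the law of $\varepsilon_0$, whose point masses are at most $\kappa<1$. Hence the theorem applies.

Any finite part of the series is at most $y/2$ with positive probability. By Markov's inequality the same holds for the remainder if the finite part contains enough terms. Thus $\psi_v(y)>0$ for $y>0$. Finally, $\E e^{D(v_j,\eta_j)}=1/\chi(v_j)$.
\end{proof}

We will use the following form of \cite[Theorem 3.2]{Billingsley}, referred to as the \emph{approximation theorem}. If random elements of a separable metric space satisfy $\xi_{n,I}\Rightarrow\xi_I'$ for each $I$, $\xi_I'\Rightarrow\xi$, and $\lim_I\limsup_n\E\operatorname{dist}(\xi_n,\xi_{n,I})=0$, then $\xi_n\Rightarrow\xi$.

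Under (P), let $d$ be the minimal period of $(w_j)$, and let $d_+$ and $d_-$ count the positive and the negative terms in one period. With the convention $0^0=1$, put
\[
Q=q^{d_+}p^{d_-}.
\]
If (A) also holds, then $0<Q<1$. The next result places $F$ in a max-semistable domain of attraction.

\begin{proposition}
\label{prop:marginal}
Assume (A) and (P), and let
\[
a_n=1/t_{dn},\qquad k_n=\lfloor1/L(a_n)\rfloor,\qquad\alpha=\frac{\log Q}{d\log\rho},\qquad v_j=w_j\rho^j .
\]
Then $k_{n+1}/k_n\to1/Q$. The function $\psi=\psi_v$ is well defined and has the form $\psi(y)=y^\alpha\nu_0(\log y)$, where $\nu_0$ is continuous, positive, and has period $d|\log\rho|$. For all $y>0$ we have $k_nH(y/a_n)\to\psi(y)$, and hence
\[
\lim_{n\to\infty}F(x^*+x/a_n)^{k_n}=\exp\{-(-x)^\alpha\nu_0(\log(-x))\}\qquad(x<0).
\]
\end{proposition}

\begin{proof}
By (P) there is a $J\ge0$ such that $\sgn c_j=\sgn w_j$ for $j\ge J$, and the nonzero values of $|c_j|/t_j$ are bounded away from zero and infinity. Hence $(c_j)$ and $(v_j)$ are sparse families of admissible numbers, and Lemmas~\ref{lemma:sparse} and~\ref{lemma:psi} apply. Given $T$, equation \eqref{eq:decay} provides an $I$ such that $|a_nc_j|\notin(1/T,T)$ whenever $|j-dn|>I$. Therefore
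\begin{equation}
\label{eq:remainder}
\lim_{I\to\infty}\sup_n\sum_{|j-dn|>I}g(a_nc_j)=0 .
\end{equation}
For each fixed $j$ we have $a_nc_{dn+j}\to v_j$. Under $\prob_{a_n}$ the part of $a_nY_0$ with $|j-dn|\le I$ thus converges in law to $\sum_{|j|\le I}D(v_j,\eta_j)$. The mean of the other part is the sum in \eqref{eq:remainder}. The approximation theorem gives $a_nY_0\Rightarrow W$ under $\prob_{a_n}$, and \eqref{eq:untilt} yields
\[
H(y/a_n)/L(a_n)\to\psi(y).
\]
The convergence is locally uniform, because the functions are monotone and the limit is continuous. Since $H(0)=0$, we have $L(a_n)\to0$ and $k_nL(a_n)\to1$.

Next fix $\delta>0$. There is a $J'\ge J$ such that $a_{n+1}c_{j+d}$ lies between $e^{-\delta}a_nc_j$ and $e^{\delta}a_nc_j$ for all $n,j\ge J'$. Since $\frac{d}{du}\log\chi(e^uz)=-g(e^uz)$, Lemma~\ref{lemma:sparse} gives
\[
\sum_{j\ge J'}\big|\log\chi(a_{n+1}c_{j+d})-\log\chi(a_nc_j)\big|\le\int_{-\delta}^{\delta}\sum_jg(e^ua_nc_j)\,du\le C\delta .
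\]
As $a\to\infty$, the factor $\chi(ac_j)$ tends to $q$, $1$ or $p$ according as $c_j$ is positive, zero or negative. These limits are positive by (A). The remaining factors of $L(a_{n+1})/L(a_n)$ therefore satisfy
\[
\prod_{0\le j<J'+d}\chi(a_{n+1}c_j)\Big/\prod_{0\le j<J'}\chi(a_nc_j)\to Q .
\]
Since $\delta$ is arbitrary, $L(a_{n+1})/L(a_n)\to Q$.

Finally, $a_n/a_{n+1}\to\rho^d$, so $H(y/a_{n+1})/L(a_n)$ tends both to $\psi(\rho^dy)$ and to $Q\psi(y)$. As $Q=\rho^{d\alpha}$, this gives the stated form of $\psi$.
\end{proof}

\section{The extreme value law}

Clusters of extremes will be described by forcing the process to attain $x^*$ at time zero. For $j\in\mathbb{Z}$ let $\tilde\varepsilon_{-j}$ equal $1$, $0$ or $\varepsilon_{-j}$ according as $c_j$ is positive, negative or zero. The later times at which the modified process attains $x^*$ form the random set
\[
S=\{k\ge1\,:\,D(c_{j+k},\tilde\varepsilon_{-j})=0\text{ for all }j\in\mathbb{Z}\}.
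\]
Under (P), let $d'$ denote the minimal period of $(\sgn w_j)$.

\begin{theorem}
\label{thm:main}
Assume (A) and (P), and let $a_n$, $k_n$, $\alpha$ and $\nu_0$ be as in Proposition~\ref{prop:marginal}.
\begin{enumerate}[(i)]
\item There is a continuous positive function $\nu$ with period $d|\log\rho|$ such that the function $G$ in \eqref{eq:weibull} is a distribution function and
\[
\lim_{n\to\infty}\ \max_{k_n\le k\le k_{n+1}}\ \sup_{x\in\mathbb{R}}\big|\prob(a_n(M_k-x^*)\le x)-G(x)^{k/k_n}\big|=0 .
\]
In particular, \eqref{eq:limit} and \eqref{eq:growth} hold with $b_n=x^*$ and $c=1/Q$.
\item Suppose that $d'=d$, which is the case if the dominant roots consist of one real root or one conjugate pair. Then the process has extremal index $\theta=\prob(S=\emptyset)>0$, and $\nu=\theta\nu_0$.
\item Suppose that $d'=d$. If $\sgn c_j=\sgn w_j$ for all $j\ge0$, then $\theta=1-Q$. If these signs differ for some $j\ge0$, and $c_j\neq0$ for all $j\ge0$, then $\theta=1$.
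\end{enumerate}
\end{theorem}

For $X_k=\beta X_{k-1}+\varepsilon_k$ with any bounded innovations satisfying (A), the theorem gives
\[
\alpha=\frac{\log q}{\log\beta},\quad\theta=1-q\quad(0<\beta<1),\qquad
\alpha=\frac{\log(pq)}{2\log|\beta|},\quad\theta=1-pq\quad(-1<\beta<0).
\]
When $\beta>0$ and $p+q=1$, the ratio $L(\beta^{-n})/q^n$ has a positive limit. Up to constants in the normalization we then recover the laws in \cite[Theorem 3.1]{Sterk} and \cite[Corollary 4.4]{KernSterk}.

The proof uses the probabilities
\[
H_m(y)=\prob(Y_0\le y,\ Y_1>y,\dots,Y_m>y),
\]
which are related to the law of $M_k$ in Appendix~\ref{sec:poisson}. For the rest of this section we assume (A) and (P). We take the variables $\eta_j$ in \eqref{eq:psi}, with $v_j=w_j\rho^j$, to be independent of $(\tilde\varepsilon_j)$. For multiples $k\ge0$ of $d'$ put
\[
W_k=\sum_{j\in\mathbb{Z}}D(v_{j+k},\eta_j).
\]
For such $k$ the numbers $v_{j+k}$ and $v_j$ have the same sign and $|v_{j+k}|\le C|v_j|$, so $W_k\le CW$. As in Lemma~\ref{lemma:psi}, the variable $W_k$ has no atoms. We will show that the function $\nu$ in the theorem is given by
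\begin{equation}
\label{eq:Psi}
y^\alpha\nu(\log y)=\Psi(y):=\E[e^W;\ W\le y\text{ and }W_k>y\text{ for all }k\in S].
\end{equation}
The next lemma ensures that this expression makes sense.

\begin{lemma}
\label{lemma:S}
Almost surely, every element of $S$ is a multiple of $d'$.
\end{lemma}

\begin{proof}
Suppose that $k$ is not a multiple of $d'$. The sequences $(\sgn w_i)_i$ and $(\sgn w_{i+k})_i$ are different, but have equally many zeros per period. Hence there is an $i$ with $w_{i+k}\neq0$ and $\sgn w_i\neq\sgn w_{i+k}$. For all large $j\equiv i\pmod d$ the event $D(c_{j+k},\tilde\varepsilon_{-j})>0$ has probability at least $1-\kappa$. These events are independent, so $\prob(k\in S)=0$.
\end{proof}

\begin{lemma}
\label{lemma:cluster}
Let $\Psi_m$ be defined as $\Psi$, with $S$ replaced by $S\cap[1,m]$. If $y_n\to y>0$, then
\[
\lim_{n\to\infty}H_m(y_n/a_n)/L(a_n)=\Psi_m(y).
\]
\end{lemma}

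\begin{proof}
Fix $j\in\mathbb{Z}$. By (A) the law $\mu_{a_nc_j}$ converges in total variation to the law of $\tilde\varepsilon_{-j}$; for instance, if $c_j>0$, then $\mu_{a_nc_j}(\{1\})=q/\chi(a_nc_j)\to1$. Also, $\mu_{a_nc_{dn+j}}\to\mu_{v_j}$ in total variation.

Construct $\varepsilon^n_{-j}$ with law $\mu_{a_nc_j}$ by a maximal coupling with $\tilde\varepsilon_{-j}$ if $j<dn/2$, and with $\eta_{j-dn}$ otherwise, independently for different $j$. Then $(\varepsilon^n_j)_j$ has the law of the innovations under $\prob_{a_n}$, and for each fixed $j$,
\begin{equation}
\label{eq:coupling}
\prob(\varepsilon^n_{-j}=\tilde\varepsilon_{-j})\to1,\qquad\prob(\varepsilon^n_{-dn-j}=\eta_j)\to1 .
\end{equation}
For $0\le k\le m$ consider
\[
V_{n,k}=\sum_{j\ge-k}D(a_nc_{j+k},\varepsilon^n_{-j}).
\]
On the event $k\notin S\cup\{0\}$ some term $D(c_{j+k},\tilde\varepsilon_{-j})$ is positive. By \eqref{eq:coupling} we have $V_{n,k}\to\infty$ in probability on that event.

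On the event $k\in S\cup\{0\}$ we claim that $V_{n,k}\to W_k$ in probability. By Lemma~\ref{lemma:S} we may assume that $k$ is a multiple of $d'$. Let $J$ be as in the proof of Proposition~\ref{prop:marginal}, and split the sum into three parts.
\begin{itemize}
\item The finitely many terms with $j<J$ vanish on this event, apart from a set whose probability tends to zero by \eqref{eq:coupling}.
\item For $j\ge J$ the numbers $c_{j+k}$ and $c_j$ have the same sign and $|c_{j+k}|\le C|c_j|$. The terms with $j\ge J$ and $|j-dn|>I$ thus have total mean at most $C\sum_{|j-dn|>I}g(a_nc_j)$.
\item By \eqref{eq:coupling}, the sum of the terms with $|j-dn|\le I$ converges in probability to $\sum_{|j|\le I}D(v_{j+k},\eta_j)$.
\end{itemize}
Letting $I\to\infty$ and using \eqref{eq:remainder} proves the claim.

As in \eqref{eq:untilt}, we have
\[
H_m(y_n/a_n)/L(a_n)=\E[e^{V_{n,0}};\ V_{n,0}\le y_n,\ V_{n,1}>y_n,\dots,V_{n,m}>y_n].
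\]
The integrand is uniformly bounded, and no $W_k$ has an atom at $y$. The lemma follows by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Each $\Psi_m$ is continuous, since the $W_k$ have no atoms, and $\Psi_m$ decreases to $\Psi$. Inequality \eqref{eq:pairs} and Lemma~\ref{lemma:cluster} give $0\le\Psi_m-\Psi_{m+1}\le C\sigma^m\psi$, so $\Psi$ is continuous. Applying Lemma~\ref{lemma:cluster} to $H_m(y/a_{n+1})/L(a_n)$ in two ways shows that $\Psi_m(\rho^dy)=Q\Psi_m(y)$. Hence $\Psi(\rho^dy)=Q\Psi(y)$.

Let $(l_n)$ be integers with $l_n/k_n\to\tau\in(0,\infty)$, possibly along a subsequence. Then $l_nH(y/a_n)\to\tau\psi(y)$ and $l_nH_m(y/a_n)\to\tau\Psi_m(y)$. Letting $m\to\infty$ in Lemma~\ref{lemma:poisson}(ii) gives
\begin{equation}
\label{eq:pointwise}
\prob(a_n(M_{l_n}-x^*)\le-y)\to e^{-\tau\Psi(y)}\qquad(y>0).
\end{equation}
In particular, $\Psi$ is nondecreasing. By Lemma~\ref{lemma:poisson}(i) the limit is at most $C_0/(C_0+\tau\psi(y))<1$, so $\Psi(y)>0$. Thus \eqref{eq:Psi} defines a function $\nu$ with the stated properties, and $G$ is a continuous distribution function. Consequently the convergence in \eqref{eq:pointwise} is uniform. If $k_n\le l_n\le k_{n+1}$, then every subsequence has a further subsequence along which $l_n/k_n$ converges in $[1,1/Q]$. This proves (i).

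(ii) If $k$ is a multiple of $d$, then $W_k=\rho^kW\le W$. For $d'=d$ the event in \eqref{eq:Psi} is therefore $\{W\le y,\ S=\emptyset\}$, and independence gives $\Psi=\theta\psi$. In particular, $\theta>0$. Equation \eqref{eq:EI} follows from (i) and Proposition~\ref{prop:marginal}, in which the convergence of the distribution functions is also uniform.

For one real dominant root we have $w_j=A_1(\pm1)^j$, so $d'=d$. For one conjugate pair we have $w_j=A\cos(j\omega+\varphi_0)$ with $A>0$, and the points $e^{\mathrm{i}(j\omega+\varphi_0)}$ are the vertices of a regular $d$-gon with $d\ge3$. Those with positive real part form a nonempty proper set of consecutive vertices. No nontrivial rotation of the polygon preserves such a set, so again $d'=d$.

(iii) Let $k$ be a positive multiple of $d$. If the signs agree for all $j\ge0$, then $k\in S$ precisely when $D(w_{-i},\varepsilon_i)=0$ for $i=1,\dots,k$. These events decrease with $k$, so $\prob(S\neq\emptyset)=\prob(d\in S)=Q$.

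In the other case no $w_j$ vanishes, by (P). Let $j\ge0$ be the largest index with $c_jw_j<0$. Then $c_jc_{j+k}<0$, and thus $D(c_{j+k},\tilde\varepsilon_{-j})=|c_{j+k}|>0$. Hence $S=\emptyset$ almost surely.
\end{proof}

In \cite{Sterk,KernSterk} the limit law is a power of the law for independent variables. This can fail when $d'<d$, even for two-point innovations.

\begin{proposition}
\label{prop:example}
Let $p+q=1$ and $\beta=1/10$. The process $X_k=\beta X_{k-2}+\varepsilon_k+\beta^2\varepsilon_{k-1}$ satisfies Theorem~\ref{thm:main}(i), but has no extremal index.
\end{proposition}

\begin{proof}
We have $v_{2i}=\beta^i$ and $v_{2i+1}=\beta^{i+2}$, and $c_j=v_j$ for $j\ge0$. Hence (A) and (P) hold, with $d=2$ and $d'=1$. Let $U$ and $V$ be the sums of the even and the odd terms of $W$. Then $W_1=\beta^2U+V/\beta$ and $W_2=\beta W$. Since $S=\{k\ge1:\varepsilon_1=\dots=\varepsilon_k=1\}$, equation \eqref{eq:Psi} becomes
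\[
\Psi(y)=p\,\psi(y)+pq\E[e^W;\ W\le y<W_1].
\]
If $W\le y<10$, then all terms of $W$ with $v_j\ge10$ vanish. The factor $e^W$ removes the tilting of the other terms, up to a constant. For $0<y<10$ we thus obtain
\[
\Psi(y)/\psi(y)=p+pq\prob(U'/100+10V'>y\mid U'+V'\le y),
\]
where $U'$ and $V'$ are independent copies of $\sum_{i\ge0}10^{-i}(1-\varepsilon_i)$. Each of them lies in $[1,10/9]$ with probability $p$, and in $[0,1/9]$ otherwise.

For $y\in\{3/2,3\}$ the inequality $U'/100+10V'>y$ is equivalent to $V'\ge1$. The condition $U'+V'\le3$ always holds, whereas $U'+V'\le3/2$ means that $U'$ and $V'$ are not both at least $1$. Therefore
\[
\frac{\Psi(3)}{\psi(3)}=p+p^2q\quad\text{and}\quad\frac{\Psi(3/2)}{\psi(3/2)}=p+\frac{p^2q}{1+p}.
\]
These values differ, whereas \eqref{eq:EI} would imply $\Psi=\theta\psi$.
\end{proof}

\section{Necessary conditions for a limit law}

In this section neither (A) nor (P) is a standing assumption, and the normalizing constants are arbitrary.

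\begin{theorem}
\label{thm:necessary}
Suppose that \eqref{eq:limit} holds with a nondegenerate $G$, where $k_n\to\infty$ and $\sup_nk_{n+1}/k_n<\infty$.
\begin{enumerate}[(i)]
\item If (A) holds, or if $G$ has a finite right endpoint, then $(\sgn w_j)$ is periodic.
\item If (P) holds and $G$ has a finite right endpoint, then $Q>0$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first shows that a limit law forces a doubling inequality for $H$. The second shows that aperiodic signs produce arbitrarily many coefficients of comparable size.

\begin{lemma}
\label{lemma:doubling}
Under the hypotheses of Theorem~\ref{thm:necessary}(i) we have $H(2y)\le CH(y)$ for all $y>0$.
\end{lemma}

\begin{proof}
Let $K>1$ bound the ratios $k_{n+1}/k_n$, and put $e_n=x^*-b_n$. The variables $\zeta_n=-a_n(M_{k_n}-b_n)$ satisfy $\zeta_n\ge-a_ne_n$ and converge in law to a nondegenerate variable $\zeta$. For $0<t<1$ let $U(t)=\min\{y:H(y)\ge t\}$. Then $U>0$, $U(0+)=0$ and $H(U(t))=t$. For fixed $\tau>0$ put
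\[
R_n(\tau)=a_n\big(U(\tau/k_n)-e_n\big).
\]
Lemma~\ref{lemma:poisson} gives
\begin{equation}
\label{eq:twosided}
e^{-\tau}-o(1)\le\prob(\zeta_n>R_n(\tau))\le\frac{C_0}{C_0+\tau}.
\end{equation}
By tightness, $R_n(\tau)$ is bounded in $n$. Note also that for small $t>0$ the largest $n$ with $tk_n\le\tau$ satisfies $\tau/K<tk_n\le\tau$, and that this $n$ tends to infinity as $t\to0$.

\emph{Proof that $\zeta$ is bounded below.} This is immediate if $G$ has a finite right endpoint. Assume (A) instead, and suppose that $\zeta$ is unbounded below. Then $a_ne_n\to\infty$, and for every $\tau$ we get
\[
U(\tau/k_n)/e_n=1+R_n(\tau)/(a_ne_n)\to1 .
\]
Choosing $n$ with $1/K<tk_n\le1$ shows that $U(2t)/U(t)\to1$ as $t\to0$. Hence $\log U(2^{-i})=o(i)$. On the other hand, by (A) the first $N$ terms of $Y_0$ vanish with probability at least $e^{-CN}$, and then $Y_0\le C\sigma^N$. So $U(e^{-CN})\le C\sigma^N$ for all $N$, which is a contradiction.

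\emph{Proof of the inequality.} Let $z_0$ be the left endpoint of $\zeta$, and choose $\delta>0$ with $\prob(\zeta>z_0+5\delta)>0$. Then choose $0<\tau_1<\tau_2$ such that
\[
e^{-\tau_1}>\prob(\zeta\ge z_0+\delta)\quad\text{and}\quad\frac{C_0}{C_0+\tau_2}<\prob(\zeta>z_0+5\delta).
\]
For any fixed $\tau>0$ and all large $n$, equation \eqref{eq:twosided} and the portmanteau theorem give
\[
R_n(\tau_1)\le z_0+\delta,\qquad R_n(\tau_2)\ge z_0+5\delta,\qquad R_n(\tau)\ge z_0-\delta .
\]
Put $\lambda=K\tau_2/\tau_1$. For small $t$ choose $n$ with $\tau_1/K<tk_n\le\tau_1$. Then
\[
\begin{split}
a_n\big(U(\lambda t)-U(t)\big)&\ge R_n(\tau_2)-R_n(\tau_1)\ge4\delta,\\
a_n\big(U(t)-U(t/\lambda)\big)&\le R_n(\tau_1)-R_n(\tau_1/(K\lambda))\le2\delta .
\end{split}
\]
Thus $U(t)-U(t/\lambda)\le\frac12(U(\lambda t)-U(t))$ for all small $t$. Summing over $t,t/\lambda,t/\lambda^2,\dots$ gives $2U(t)\le U(\lambda t)$. For small $y$ take $t=2H(y)$. Then $y<U(t)$, and so $H(2y)\le\lambda t=2\lambda H(y)$. For $y$ bounded away from zero the inequality is trivial.
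\end{proof}

\begin{lemma}
\label{lemma:crowding}
If $(\sgn w_j)$ is not periodic, then for every $N$ there is a $y>0$ such that $y<|c_j|<2y$ for at least $N$ indices $j$.
\end{lemma}

\begin{proof}
Let $\boldsymbol\omega=(\omega_1,\dots,\omega_{l_0})$, and let $\mathbb{K}$ be the closure of $\mathbb{Z}\boldsymbol\omega$ in $(\mathbb{R}/2\pi\mathbb{Z})^{l_0}$. This group is a finite union of cosets of a subtorus, and $\{j\boldsymbol\omega:j\ge j_0\}$ is dense in it for every $j_0$. The function $f(x)=\sum_lA_le^{\mathrm{i}x_l}$ is real and continuous on $\mathbb{K}$, and $w_j=f(j\boldsymbol\omega)$. If $\sgn f$ were locally constant, it would be constant on each coset and $(\sgn w_j)$ would be periodic. Hence there is a $z\in\mathbb{K}$ such that $f(z)=0$, but $f$ does not vanish identically on any neighbourhood of $z$.

We claim that for every nonempty open set $O\subseteq\mathbb{K}$ there are arbitrarily large $i$ for which the open set
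\[
\{x\in O\,:\,1<\rho^{-i}|f(x-i\boldsymbol\omega)|<2\}
\]
is nonempty. Take $x_0\in O$ and a connected neighbourhood $V$ of $0$ in $\mathbb{K}$ with $x_0+V+V\subseteq O$. There are arbitrarily large $i$ with $z+i\boldsymbol\omega\in x_0+V$. The image of $z+V$ under $|f|$ is an interval containing $0$ and a positive number. For large $i$ there is thus a $u\in V$ with $|f(z+u)|=\frac32\rho^i$. The point $x=z+u+i\boldsymbol\omega$ proves the claim.

Applying the claim $N$ times gives integers $i_1<\dots<i_N$ and a single point $x$ such that $1<\rho^{-i_l}|f(x-i_l\boldsymbol\omega)|<2$ for $l=1,\dots,N$. Let $n\to\infty$ along a sequence with $n\boldsymbol\omega\to x$. By \eqref{eq:coefficients},
\[
c_{n-i_l}/t_n\to\rho^{-i_l}f(x-i_l\boldsymbol\omega).
\]
Hence $y=t_n$ has the required property for large $n$ in this sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
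(i) Suppose that $(\sgn w_j)$ is not periodic. Take $y$ and $N$ indices as in Lemma~\ref{lemma:crowding}, and let $Y'$ be obtained from $Y_0$ by deleting the corresponding terms. If $Y_0\le y/2$, then $Y'\le y/2$ and each of the $N$ innovations lies within distance $1/2$ of a prescribed endpoint. Since also $Y_0\le Y'+2Ny$, we obtain
\[
H(y/2)\le\kappa^N\prob(Y'\le y/2)\le\kappa^NH\big((4N+1)y/2\big)\le\kappa^NC^{1+\log_2(4N+1)}H(y/2),
\]
where the last step uses Lemma~\ref{lemma:doubling}. This is impossible for large $N$, because $H(y/2)>0$.

(ii) Lemma~\ref{lemma:doubling} implies $H(t_{2n})\ge e^{-Cn}$. Suppose that $Q=0$. Then there is a residue class modulo $d$ on which, for large $j$, the coefficient $c_j$ is nonzero and $D(c_j,\cdot)$ vanishes at an endpoint without an atom. For such $j\le n$, the inequality $D(c_j,\varepsilon_{-j})\le t_{2n}$ places $\varepsilon_{-j}$ within distance $C\sigma^n$ of that endpoint. The latter event has a probability $\delta_n\to0$. Hence $H(t_{2n})\le\delta_n^{\,n/d-C}$, which contradicts the lower bound.
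\end{proof}

For low orders the sufficient and the necessary conditions coincide.

\begin{corollary}
\label{cor:AR2}
Consider \eqref{eq:ARMA} with $s=0$ and $r\in\{1,2\}$. There exist sequences for which \eqref{eq:limit} and \eqref{eq:growth} hold with a limit of Weibull type if and only if (A) holds and the arguments of the characteristic roots are rational multiples of $\pi$. In that case the extremal index is $1-Q$.
\end{corollary}

\begin{proof}
If the roots are $\rho e^{\pm\mathrm{i}\omega}$ with $0<\omega<\pi$, then $c_j=\rho^jw_j$ for $j\ge0$, with $w_j=\sin((j+1)\omega)/\sin\omega$. For irrational $\omega/\pi$ both signs occur in every arithmetic progression, so Theorem~\ref{thm:necessary}(i) excludes a limit of Weibull type.

In all other cases (P) holds, $d'=d$, and $\sgn c_j=\sgn w_j$ for all $j\ge0$. For a conjugate pair this follows from the formula above and Theorem~\ref{thm:main}(ii), whose proof of $d'=d$ does not use (A). For $r=1$ it is clear. For roots $\pm\rho$ we have $c_j=\rho^j(1+(-1)^j)/2$. For real roots with $-1<\lambda_2/\lambda_1\le1$ we have $c_j=\lambda_1^j\sum_{i=0}^j(\lambda_2/\lambda_1)^i$, where the sum is positive. In these cases (A) is equivalent to $Q>0$, because $c_0=1$. Theorems~\ref{thm:main} and~\ref{thm:necessary}(ii) complete the proof.
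\end{proof}

For $r=2$ the parameters $(\beta_1,\beta_2)$ fill a triangle of area $4$, in which nonreal roots occupy an area of $8/3$. If $p,q>0$, then a nondegenerate limit in \eqref{eq:limit} subject to \eqref{eq:growth} thus fails to exist for two thirds of the parameters.

\section{Dominant roots with an irrational angle}

Suppose now that the dominant roots are $\rho e^{\pm\mathrm{i}\omega}$ with $\omega/\pi$ irrational, so that $w_j=A\cos(j\omega+\varphi_0)$ with $A>0$. For $\varphi\in[0,2\pi)$ put
\[
v_j^{(\varphi)}=A\rho^j\cos(j\omega+\varphi),\qquad G^{(\varphi)}(x)=\exp\{-\psi_{v^{(\varphi)}}(-x)\},
\]
with $\psi_v$ as in \eqref{eq:psi}.

\begin{theorem}
\label{thm:irrational}
Assume that the dominant roots are as above and that $p,q>0$.
\begin{enumerate}[(i)]
\item The process has extremal index $1$.
\item For almost every $\varphi$ the function $G^{(\varphi)}$ is a well-defined continuous distribution function.
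\item Let $a_n=1/t_n$, $k_n=\lfloor1/L(a_n)\rfloor$ and $G_n(x)=\prob(a_n(M_{k_n}-x^*)\le x)$. Then $k_n^{1/n}\to(pq)^{-1/2}$, and
\[
\lim_{N\to\infty}\frac1N\sum_{n=1}^N\Phi(G_n)=\frac1{2\pi}\int_0^{2\pi}\Phi(G^{(\varphi)})\,d\varphi
\]
for every bounded functional $\Phi$ on distribution functions which is continuous in the supremum norm.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $i\ge1$. The open set of $\varphi$ with $\cos\varphi>0>\cos(\varphi+i\omega)$ is nonempty. By density of the rotation and \eqref{eq:coefficients}, there is a $j$ with $c_j>0>c_{j+i}$. Then
\[
Y_0+Y_i\ge c_j(1-\varepsilon_{-j})+|c_{j+i}|\varepsilon_{-j}\ge\min\{c_j,|c_{j+i}|\}>0 .
\]
For each $m$ it follows that $H_m(y)=H(y)$ when $y$ is small enough.

Let $(y_k)$ be any positive sequence. Along a subsequence on which $kH(y_k)$ is bounded we have $y_k\to0$, and Lemma~\ref{lemma:poisson}(ii) gives
\[
\prob(M_k\le x^*-y_k)-(1-H(y_k))^k\to0 .
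\]
Along a subsequence with $kH(y_k)\to\infty$ both terms tend to zero, by Lemma~\ref{lemma:poisson}(i). This proves \eqref{eq:EI} with $\theta=1$.

(ii) Rotation invariance and Lemma~\ref{lemma:sparse} give
\[
\int_0^{2\pi}\sum_{j\in\mathbb{Z}}g(v_j^{(\varphi)})\,d\varphi=\int_0^{2\pi}\sum_{j\in\mathbb{Z}}g(A\rho^j\cos\varphi)\,d\varphi<\infty .
\]
Hence Lemma~\ref{lemma:psi} applies for almost every $\varphi$. Infinitely many $|v_j^{(\varphi)}|$ exceed $1$, so $\psi_{v^{(\varphi)}}(y)\to\infty$ as $y\to\infty$.

(iii) Let $E_\delta=\{j\ge0:|c_j|<\delta t_j\}$. By Weyl's equidistribution theorem the upper density of $E_\delta$ tends to zero with $\delta$, and each of the two nonzero signs of $c_j$ occurs with density $1/2$.

In the sum $\log L(a_n)=\sum_j\log\chi(c_j/t_n)$ the terms are bounded in absolute value by $C\min\{1,|c_j|/t_n\}$. For fixed $I$, those with $j\ge n-I$ contribute $O(1)$. For $j<n-I$ outside $E_\delta$ the terms are uniformly close to $\log q$ or $\log p$, according to the sign of $c_j$, once $I$ is large. Letting $n\to\infty$, then $I\to\infty$, and then $\delta\to0$ gives $n^{-1}\log L(a_n)\to\frac12\log(pq)$. This proves the statement on $k_n$.

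Next we prove an averaged version of \eqref{eq:remainder}:
\begin{equation}
\label{eq:average}
\lim_{I\to\infty}\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\ \sum_{j\,:\,|j-n|>I}g(c_j/t_n)=0 .
\end{equation}
By \eqref{eq:decay} and $g(z)\le|z|$, the terms with $j>N$ contribute at most $C$ to the double sum. For fixed $j\le N$ we sum over $n$ first. The family $(c_j/t_n)_n$ is $B$-sparse with $B$ independent of $j$, so the sum is at most $B\Delta(1)$. If $j\notin E_\delta$ and $I$ is large in terms of $\delta$ and $T$, then $|c_j|/t_n\notin(1/T,T)$ for $|j-n|>I$, and the sum is at most $B\Delta(T)$. Since $\delta$ and $T$ are arbitrary, \eqref{eq:average} follows.

Let $\Lambda_n$ be the law of $a_nY_0$ under $\prob_{a_n}$, and let $\Lambda_{n,I}$ be the law of its part with $|j-n|\le I$. Let $\Lambda^{(\varphi)}$ be the law of $W$ for $v=v^{(\varphi)}$, and let $\Lambda_I^{(\varphi)}$ be the law of its part with $|j|\le I$. We regard these laws as points in the space of probability measures on $[0,\infty)$ with the bounded Lipschitz metric. The distance from $\Lambda_n$ to $\Lambda_{n,I}$ is at most the inner sum in \eqref{eq:average}.

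Choose $n_N$ uniformly from $\{1,\dots,N\}$ and $\varphi$ uniformly from $[0,2\pi)$. By Weyl's theorem and \eqref{eq:coefficients},
\[
(c_{n_N+j}/t_{n_N})_{|j|\le I}\Rightarrow(v_j^{(\varphi)})_{|j|\le I}.
\]
The truncated laws are continuous functions of these vectors, so $\Lambda_{n_N,I}\Rightarrow\Lambda_I^{(\varphi)}$. Moreover, $\Lambda_I^{(\varphi)}\to\Lambda^{(\varphi)}$ almost surely. The approximation theorem gives
\[
(1/n_N,\Lambda_{n_N})\Rightarrow(0,\Lambda^{(\varphi)}).
\]
By Skorokhod's representation theorem we may assume that this convergence is almost sure.

Finally, suppose that $n\to\infty$ along a sequence with $\Lambda_n\to\Lambda^{(\varphi)}$, where $\varphi$ is as in (ii). Equation \eqref{eq:untilt} gives $k_nH(y/a_n)\to\psi_{v^{(\varphi)}}(y)$ for all $y>0$. By (i) we have $G_n\to G^{(\varphi)}$ pointwise, and hence uniformly. The result now follows by bounded convergence.
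\end{proof}

\section{Consequences for deterministic dynamics}

Max-semistable laws have been proposed for dynamical systems with fractal invariant measures \cite{HollandSterk,Sterk}. The time reversal used in \cite[Section 4]{Sterk} transfers our results to expanding maps of planar Cantor sets.

Let $\lambda=\rho e^{\mathrm{i}\omega}$ with $0<\rho<1/2$ and $0<\omega<\pi$, and let $p+q=1$. Consider
\[
\mathcal{C}_\lambda=\bigg\{\sum_{j\ge0}\lambda^ju_j\,:\,u_j\in\{0,1\}\bigg\}\subset\mathbb{C}.
\]
Since $\rho/(1-\rho)<1$, this set is the disjoint union of $\lambda\mathcal{C}_\lambda$ and $1+\lambda\mathcal{C}_\lambda$. Define $f_\lambda(z)=z/\lambda$ on the first piece and $f_\lambda(z)=(z-1)/\lambda$ on the second. The variables $Z_k=\sum_{j\ge0}\lambda^j\varepsilon_{k-j}$ satisfy $f_\lambda(Z_k)=Z_{k-1}$, so their common law is invariant under $f_\lambda$.

If the initial point $z$ has this law, then $\max_{0\le i<k}\operatorname{Re}f_\lambda^i(z)$ is distributed as the maximum $M_k$ of $X_k=\operatorname{Re}Z_k$. This is a process of the form \eqref{eq:ARMA} with characteristic roots $\lambda,\bar\lambda$ and coefficients $c_j=\rho^j\cos(j\omega)$.

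For rational $\omega/\pi$, Theorem~\ref{thm:main} gives a max-semistable law with extremal index $1-Q$. This is the analogue of the formula of Freitas, Freitas and Todd \cite{FFT} for observables maximized at a periodic point. For irrational $\omega/\pi$, Theorem~\ref{thm:necessary} excludes every nondegenerate limit in \eqref{eq:limit} subject to \eqref{eq:growth}. Thus a max-semistable law can fail to exist for a linear observable of a uniformly expanding map with a Bernoulli measure.

\appendix

\section{Poisson approximation}
\label{sec:poisson}

We use the following case of \cite[Theorem 1]{AGG}.

\begin{theorem}
\label{thm:AGG}
Let $(B_i)$ be finitely many events. For each $i$ let $N_i$ be a set of indices containing $i$ such that $B_i$ is independent of the family $(B_l)_{l\notin N_i}$. Then
\[
\bigg|\prob\Big(\bigcap_iB_i^c\Big)-e^{-\sum_i\prob(B_i)}\bigg|\le\sum_i\sum_{l\in N_i}\prob(B_i)\prob(B_l)+\sum_i\sum_{l\in N_i\setminus\{i\}}\prob(B_i\cap B_l).
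\]
\end{theorem}

The next lemma needs neither (A) nor (P). The idea of counting only the last exceedance in each cluster is taken from O'Brien \cite{OBrien}. By Lemma~\ref{lemma:holder} the variable $M_k$ has no atoms, so strict and weak inequalities for it are interchangeable.

\begin{lemma}
\label{lemma:poisson}
There are constants $C_0,C>0$ and $\sigma\in(0,1)$ with the following properties.
\begin{enumerate}[(i)]
\item For all $k\ge1$ and $y>0$ we have $\prob(M_k\le x^*-y)\le C_0/(C_0+kH(y))$.
\item If $l_n\to\infty$, $y_n>0$ and $l_nH(y_n)\le\tau$, then for every $m\ge1$,
\[
\limsup_{n\to\infty}\big|\prob(M_{l_n}\le x^*-y_n)-e^{-l_nH_m(y_n)}\big|\le C\tau\sigma^m .
\]
In particular, $\liminf_n\prob(M_{l_n}\le x^*-y_n)\ge e^{-\tau}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $N$ count the indices $0\le i<k$ with $Y_i\le y$. Then $\E N=kH(y)$, and \eqref{eq:pairs} gives $\E N^2\le(\E N)^2+C_0\E N$. The claim follows from $\prob(N>0)\ge(\E N)^2/\E N^2$.

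(ii) Write $k=l_n$ and $y=y_n$. By \eqref{eq:truncation} we can choose an integer $R$ of order $\log k$ such that each event $E_i=\{Y_i^{(R)}\le y\}$ differs from $\{Y_i\le y\}$ by an event of probability at most $k^{-2}$. In particular, $\prob(E_0)=O(1/k)$. Put
\[
B_i=E_i\cap E_{i+1}^c\cap\dots\cap E_{i+R}^c\qquad(0\le i<k).
\]
If one of $E_0,\dots,E_{k-1}$ occurs but no $B_i$ does, then one of $E_k,\dots,E_{k+R-1}$ occurs. Hence
\[
\bigg|\prob(M_k\le x^*-y)-\prob\Big(\bigcap_iB_i^c\Big)\bigg|\le\frac1k+R\prob(E_0)\to0 .
\]
The event $B_i$ is independent of the family of all $B_l$ with $|l-i|\ge2R$. For $0<|l-i|\le R$ the events $B_i$ and $B_l$ are disjoint, and for $|l-i|>R$ the events $E_i$ and $E_l$ are independent. Thus $\prob(B_i\cap B_l)\le\prob(E_0)^2$ whenever $l\neq i$. Theorem~\ref{thm:AGG} gives
\[
\bigg|\prob\Big(\bigcap_iB_i^c\Big)-e^{-k\prob(B_0)}\bigg|\le8kR\prob(E_0)^2\to0 .
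\]
Furthermore, $k|\prob(B_0)-H_R(y)|\le(R+1)/k\to0$. Once $R\ge m$, inequality \eqref{eq:pairs} gives
\[
0\le k\big(H_m(y)-H_R(y)\big)\le kH(y)\sum_{i=m+1}^R\big(H(y)+C\sigma^i\big)\le\frac{\tau^2R}{k}+C\tau\sigma^m .
\]
These estimates prove the first assertion. The second follows from $H_m\le H$ by letting $m\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGG}
R.~Arratia, L.~Goldstein, and L.~Gordon.
Two moments suffice for Poisson approximations: the Chen--Stein method.
\emph{The Annals of Probability}, 17:9--25, 1989.

\bibitem{Aurzada}
F.~Aurzada.
A short note on small deviations of sequences of i.i.d.\ random variables with exponentially decreasing weights.
arXiv:0711.2576, 2007.

\bibitem{Billingsley}
P.~Billingsley.
\emph{Convergence of Probability Measures}. Second edition, Wiley, 1999.

\bibitem{Chernick}
M.R.~Chernick.
A limit theorem for the maximum of autoregressive processes with uniform marginal distributions.
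\emph{The Annals of Probability}, 9:145--149, 1981.

\bibitem{CHM}
M.R.~Chernick, T.~Hsing, and W.P.~McCormick.
Calculating the extremal index for a class of stationary sequences.
\emph{Advances in Applied Probability}, 23:835--850, 1991.

\bibitem{DavisResnick}
R.A.~Davis and S.I.~Resnick.
Extremes of moving averages of random variables with finite endpoint.
\emph{The Annals of Probability}, 19:312--328, 1991.

\bibitem{FFT}
A.C.M.~Freitas, J.M.~Freitas, and M.~Todd.
The extremal index, hitting time statistics and periodicity.
\emph{Advances in Mathematics}, 231:2626--2665, 2012.

\bibitem{Grinevich}
I.V.~Grinevich.
Max-semistable limit distributions corresponding to linear and power normalizations.
\emph{Theory of Probability and its Applications}, 37:720--721, 1992.

\bibitem{HollandSterk}
M.P.~Holland and A.E.~Sterk.
On max-semistable laws and extremes for dynamical systems.
\emph{Entropy}, 23:1192, 2021.

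\bibitem{KernSterk}
P.~Kern and A.E.~Sterk.
Max-semistable extremal behavior of AR(1)-processes connected with Bernoulli convolutions.
arXiv:2608.14155, 2026.

\bibitem{Levy}
P.~L\'evy.
Sur les s\'eries dont les termes sont des variables \'eventuelles ind\'ependantes.
\emph{Studia Mathematica}, 3:119--155, 1931.

\bibitem{Megyesi}
Z.~Megyesi.
Domains of geometric partial attraction of max-semistable laws: structure, merge and almost sure limit theorems.
\emph{Journal of Theoretical Probability}, 15:973--1005, 2002.

\bibitem{OBrien}
G.L.~O'Brien.
Extreme values for stationary and Markov sequences.
\emph{The Annals of Probability}, 15:281--291, 1987.

\bibitem{Pancheva}
E.~Pancheva.
Multivariate max-semistable distributions.
\emph{Theory of Probability and its Applications}, 37:731--732, 1992.

\bibitem{Sterk}
A.E.~Sterk.
Max-semistable extreme value laws for autoregressive processes with Cantor-like marginals.
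arXiv:2408.17058, 2024.

\bibitem{Temido}
M.G.~Temido and L.~Canto e Castro.
Max-semistable laws in extremes of stationary random sequences.
\emph{Theory of Probability and its Applications}, 47:365--374, 2003.

\end{thebibliography}

\end{document}
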